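# The finest ensemble in multilevel ensemble Kalman filtering: a sharp stability threshold for linear spatial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When fine solves dominate the cost, the multilevel ensemble Kalman filter (MLEnKF) for spatially extended models keeps a bounded number $M_L$ of members on its finest level. This work determines how small that number may be, for stable linear Gaussian models that commute with the level projections. The accuracy parameter $\varepsilon$ tends to zero first, and the number $n$ of assimilation cycles then grows. Let $D$ be the degrees of freedom for signal, assumed large, and suppose that the dynamics multiply small-scale amplitudes by $a\in(0,1)$ in each cycle. The critical size is
$$M_L=\frac{D}{\frac12+\sqrt{a^{-2}-\frac34}},$$
to within a number of members independent of $D$. Above it, the error divided by $\varepsilon$ is bounded uniformly in $n$. Below it, this ratio grows exponentially in mean square, at a rate that is identified. A scale-dependent damping of the gain restores the uniform bound with a finest ensemble whose size does not depend on the observations.

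## 1. Introduction

The aim of filtering is to compute the law of an evolving state given noisy observations of its past. The ensemble Kalman filter (EnKF) [3] does this with a sample of model states, whose covariance determines the gain. For linear Gaussian models it converges to the Kalman filter as the sample grows [17]. For spatial fields, however, every member of the sample requires an expensive numerical solve.

Hoel, Law and Tempone [11] reduced this cost by estimating the gain from a multilevel ensemble. Chernov, Hoel, Law, Nobile and Tempone [6, 7] extended the method to hierarchies of spatial resolutions. They bound the error after $n$ cycles by $C_n|\log\varepsilon|^n\varepsilon$, and a bound of the same form holds for other ensemble Kalman methods [2]. It is suggested in [6] that ergodicity of the limiting filter might give a bound uniform in time. A variant built from independent ensembles appears in [12], and practical difficulties are studied in [1].

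The present work starts from a detail of the sample sizes in [6]. When fine solves dominate the cost, they prescribe $M_L\eqsim1$ on the finest level. Any fixed $M_L\ge2$ gives the stated convergence rate. *How many fine members does the filter need if it is to be cycled many times?*

The question is particular to the spatial method. In [11], the two members of a pair receive the same gain. In [6], they receive different projections of it. The finest scales are thus corrected with a gain whose numerator comes from their own few members, while its denominator comes from the whole hierarchy and is nearly exact. Their sampling error is fed back to them without normalization. It will be shown that this multiplies the error in each cycle by approximately
$$a\sqrt{1-\alpha+\alpha^2},\qquad \alpha=\frac{D}{M_L-1}.$$
Here $a$ is the damping factor of the small scales, and $D$ is the limiting trace of $HK_n$, known as the degrees of freedom for signal. To leading order the observing system enters only through $D$, and temporal correlations do not enter at all. The result is proved for stable linear Gaussian models commuting with the level projections, for large $M_L+D$, and with $\varepsilon\to0$ taken before $n\to\infty$.

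The closest results concern single-level filters. Time-uniform estimates for linear Gaussian models, with sufficiently large ensembles, are proved in [5, 9]. Hotta and Ota [14] observe that an ensemble transform filter with $M$ members attains at most $M-1$ degrees of freedom for signal, which leads to too little spread. The failure found here is an exponential growth of spread and error. Unlike the divergence in [16], it occurs for stable linear signals.

Several ingredients are classical. The one-step calculation resembles the mean-square analysis of least-mean-squares filters [13], and products of independent rotation-invariant matrices are well understood [8]. The matrices here are correlated in time, and the main step is to show that whiteness of the innovations makes this correlation harmless. The remedy proposed is a form of covariance tapering [10].

Section 2 introduces the model, the filter and the relevant random matrices. Section 3 proves the threshold and analyzes the damped filter. Section 4 gives an example, and Section 5 concludes. The estimates for matrix products are proved in Appendix A.

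## 2. Kalman filtering

### 2.1. General set-up

Let $\mathcal H$ be a real separable Hilbert space. Let $\mathcal P_0\le\mathcal P_1\le\cdots$ be finite-rank orthogonal projections increasing to $\mathcal P_\infty=I$. Put $\mathcal P_{-1}=0$, $\Delta_\ell=\mathcal P_\ell-\mathcal P_{\ell-1}$ and $h_\ell=2^{-\ell}$. The range of $\Delta_\ell$ is called *shell* $\ell$. Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, where the expectation includes the data. Gains and ensemble arrays carry the Hilbert–Schmidt norm.

The signal and the data are
$$u_n=Au_{n-1}+\xi_n,\qquad y_n=Hu_n+\eta_n .$$
The variables $u_0\sim N(0,\Sigma)$, $\xi_n\sim N(0,Q)$ and $\eta_n\sim N(0,\Gamma)$ are independent. Here $Q=\Sigma-A\Sigma A^*$, so the signal is stationary. The operators $A$ and $H:\mathcal H\to\mathbb R^m$ are bounded, $\Sigma$ is trace class, and $\Gamma>0$.

**Assumption 1.** There are $\theta\in(0,1)$, $a\in[0,\theta]$ and $\beta,s>0$ such that:

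1. $A$ and $\Sigma$ commute with every $\mathcal P_\ell$, and $A\Sigma A^*\le\theta^2\Sigma$;
2. $\sigma_\ell:=(\operatorname{tr}\Delta_\ell\Sigma)^{1/2}\eqsim h_\ell^{\beta/2}$;
3. $\|(A^*A-a^2I)\Delta_\ell\|\to0$ as $\ell\to\infty$;
4. $H\Sigma H^*\ne0$ and $\|H(I-\mathcal P_\ell)\|\lesssim h_\ell^s$.

When $a>0$ the dynamics do not smooth. The approximation rate $h_\ell^{\beta/2}$ then holds for fields as regular as the signal, rather than for every input as is required in [6]. The convergence theorem of [6] will not be used.

Let $m_n,C_n$ be the Kalman forecast mean and covariance. Let $\hat\mu_n$ be the filtering distribution, with mean $\hat m_n$. Set
$$S_n=HC_nH^*+\Gamma,\qquad K_n=C_nH^*S_n^{-1},\qquad D_n=\operatorname{tr}HK_n=m-\operatorname{tr}\Gamma S_n^{-1}.$$
By stationarity, $C_n$ decreases with $n$. Moreover,
$$(1-\theta^2)\Sigma\le Q\le C_n\le\Sigma. \tag{2.1}$$
Hence $D_n$ decreases to a limit $D>0$.

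### 2.2. Multilevel EnKF

Level $\ell\in\{0,\dots,L\}$ consists of $M_\ell$ pairs. Each pair has its own independent copy of $(u_0,(\xi_n),(\eta_n))$, which below is denoted by the same letters. Its two members, of resolutions $k\in\{\ell-1,\ell\}$, start from $\hat v_0^k=\mathcal P_ku_0$ and satisfy
$$v_n^k=A\hat v_{n-1}^k+\mathcal P_k\xi_n,\qquad \hat v_n^k=v_n^k+\mathcal P_kK_n^{\rm ML}(y_n+\eta_n-Hv_n^k). \tag{2.2}$$
Write $E_{M_\ell}$ and $\operatorname{Cov}_{M_\ell}$ for the sample mean and unbiased sample covariance on level $\ell$. Define
$$R_n^\ell=\operatorname{Cov}_{M_\ell}[v_n^\ell,Hv_n^\ell]-\operatorname{Cov}_{M_\ell}[v_n^{\ell-1},Hv_n^{\ell-1}],\qquad R_n^{\rm ML}=\sum_{\ell=0}^LR_n^\ell,$$
$$K_n^{\rm ML}=\sum_{\ell=0}^Lt_{L-\ell}\,\Delta_\ell R_n^{\rm ML}\big((HR_n^{\rm ML})^++\Gamma\big)^{-1}. \tag{2.3}$$
The superscript $+$ replaces negative eigenvalues by zero. The *standard* MLEnKF of [6] has $t_j\equiv1$. The *damped* MLEnKF has
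$$t_j=\frac{M_{L-j}-1}{M_{L-j}-1+D}.$$
The estimator of $\hat\mu_n(\varphi)$ is
$$\hat\mu_n^{\rm ML}(\varphi)=E_{M_0}[\varphi(\hat v_n^0)]+\sum_{\ell=1}^LE_{M_\ell}[\varphi(\hat v_n^\ell)-\varphi(\hat v_n^{\ell-1})].$$
Taking $\varphi(u)=u$ gives the state estimate $\hat m_n^{\rm ML}$.

### 2.3. Mean-field particles and ensemble transforms

Replacing $K_n^{\rm ML}$ by $K_n$ in (2.2), with the same noise, defines the mean-field particles $\bar v_n^k,\hat{\bar v}_n^k$ for $k\le\infty$. The superscript $\infty$ is omitted. Given the data, mean-field particles belonging to different pairs are independent, and $\hat{\bar v}_n$ has law $\hat\mu_n$.

The anomaly $x_n=\bar v_n-m_n$ has covariance $C_n$ and satisfies
$$x_{n+1}=A\hat x_n+\xi_{n+1},\qquad \hat x_n=x_n-K_n(Hx_n-\eta_n).$$
Put
$$\mathsf y_n=S_n^{-1/2}Hx_n,\qquad \mathsf z_n=S_n^{-1/2}(Hx_n-\eta_n),\qquad G_n=S_n^{-1/2}HC_nH^*S_n^{-1/2}.$$
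Then $0\le G_n\le I$ and $\operatorname{tr}G_n=D_n$.

**Lemma 2.1 (Correlations).**

(i) $\operatorname{Cov}[\mathsf z_n]=I$ and $\operatorname{Cov}[\mathsf y_n]=\operatorname{Cov}[\mathsf y_n,\mathsf z_n]=G_n$. For $k<n$, the vector $\mathsf z_k$ is independent of $(\mathsf y_n,\mathsf z_n)$.

(ii) If $f_k$ is a linear functional of $(\mathsf y_k,\mathsf z_k)$ for each $k$, then $|\mathbb Ef_kf_n|\le\theta^{|n-k|}\|f_k\|_2\|f_n\|_2$. With $\vartheta=(1-\theta)/(1+\theta)$, finite sums satisfy
$$\vartheta\sum_k\|f_k\|_2^2\le\Big\|\sum_kf_k\Big\|_2^2\le\vartheta^{-1}\sum_k\|f_k\|_2^2 .$$

*Proof.* The covariances in (i) are immediate. Also $\operatorname{Cov}[\hat x_k,Hx_k-\eta_k]=C_kH^*-K_kS_k=0$. Since $(x_n,\eta_n)$ is a linear function of $\hat x_k$ and later noise, it is independent of $\mathsf z_k$.

Let $\mathcal F_k$ be generated by $(x_i,\eta_i)_{i\le k}$, with $\mathcal F_0$ trivial. Let $V_k$ be the space of linear functionals of $(x_k,\eta_k)$. By (2.1), $C_k-Q\le\theta^2C_k$. Therefore $\mathbb E[\,\cdot\,|\mathcal F_{k-1}]$ maps $V_k$ to $V_{k-1}$ with $L^2$ norm at most $\theta$. This gives the correlation bound, and the upper bound follows by summation.

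For the lower bound, put $g_k=\mathbb E[\sum_{i\ge k}f_i|\mathcal F_k]\in V_k$. Then
$$\sum_k f_k=\sum_k\big(g_k-\mathbb E[g_k|\mathcal F_{k-1}]\big)$$
is an orthogonal sum, with squared norm at least $(1-\theta^2)\sum\|g_k\|_2^2$. Since $f_k=g_k-\mathbb E[g_{k+1}|\mathcal F_k]$, one also has $\sum\|f_k\|_2^2\le(1+\theta)^2\sum\|g_k\|_2^2$. ∎

Fix an integer $\nu\ge1$ and $t\in(0,1]$. Let the rows of the $\nu\times m$ matrices $(Y_n,Z_n)_{n\ge1}$ be $\nu$ independent copies of the process $(\mathsf y_n,\mathsf z_n)_{n\ge1}$. Define
$$T_k=I-\frac t\nu Z_kY_k^\top,\qquad \alpha_k=\frac{D_k}\nu,\qquad \rho_k=(1-t\alpha_k)^2+t^2\alpha_k,$$
$$\Pi_{k,n}=T_{n-1}\cdots T_k,\qquad \rho_{k,n}=\rho_k\cdots\rho_{n-1},$$
with empty products equal to the identity.

Call $\delta$ *admissible* if $\delta\ge t^2(1+\alpha_k)/(\nu\rho_k)$ for every $k$. The value $\delta=5/\nu$ is always admissible. Indeed $t^2\alpha_k\le\rho_k$, and considering $\alpha_k\le1/2$ and $\alpha_k>1/2$ separately gives $t^2\le4\rho_k$. For $t=1$, the value $\delta=4/(\nu+D)$ is admissible, because $(1+\alpha)^2\le4(1-\alpha+\alpha^2)$.

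Throughout, $c$ denotes a constant depending only on $\theta$ and the moment order.

**Proposition 2.2 (Products of transforms).** Let $q\in\mathbb N$, and let $\delta\le1/c$ be admissible. For every unit vector $\mathbf e\in\mathbb R^\nu$ and all $k\le n$:

(a) $\|\Pi_{k,n}\mathbf e\|_{2q}\le c\,\rho_{k,n}^{1/2}e^{c\delta(n-k)}$;

(b) $\|Y_n^\top\Pi_{k,n}\mathbf e\|_{2q}\le C\rho_{k,n}^{1/2}e^{c\delta(n-k)}$, with $C$ independent of $\nu,t,k,n$;

(c) $\|\Pi_{1,n}\mathbf e\|_2\ge\rho_{1,n}^{1/2}e^{-c\delta n}$;

(d) $\mathbb P\big(|\Pi_{1,n}\mathbf e|\le\rho_{1,n}^{1/2}e^{-c\sqrt\delta\,n}\big)\le ce^{-\delta n}$.

The proof is in Appendix A.

## 3. Theoretical results

**Assumption 2.** The sample sizes are $M_\ell=1+\nu_{L-\ell}$. The integers $1\le\nu_0\le\nu_1\le\cdots$ do not depend on $L$, and $\nu_j\gtrsim2^{(\beta+2b)j}$ for some $b>0$.

Suppose that a level-$\ell$ solve costs $h_\ell^{-d\gamma}$ and that $\beta<d\gamma$. The allocation in [6] is then $\nu_j\eqsim2^{(\beta+d\gamma)j/2}$, so Assumption 2 holds with $b=(d\gamma-\beta)/4$.

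Put $\varepsilon=h_L^{\beta/2}$ and define the error constant
$$\mathcal E_{n,p}=\limsup_{L\to\infty}\ \varepsilon^{-1}\sup_\varphi\|\hat\mu_n^{\rm ML}(\varphi)-\hat\mu_n(\varphi)\|_p .$$
The supremum is over 1-Lipschitz maps $\varphi:\mathcal H\to\mathcal H$. It covers both scalar observables and the state estimate. Constants $C$ may depend on $p$, the model, the observing system and the sequence $(\nu_j)$, but not on $n$, $L$ or the level.

**Theorem 3.1 (Growth rate of the MLEnKF error).** Suppose Assumptions 1 and 2 hold, let $p\ge2$, and consider the standard MLEnKF. If $a=0$, then $\sup_n\mathcal E_{n,p}<\infty$. If $a>0$, put
$$\alpha=\frac D{\nu_0},\qquad \Lambda=\log a+\tfrac12\log(1-\alpha+\alpha^2).$$
There is $c=c(\theta,p)$ such that, whenever $\nu_0+D\ge c$, the following hold for all $n\ge1$:
$$\mathcal E_{n,p}\le C\max\Big\{1,\ e^{n(\Lambda+c/(\nu_0+D))}\Big\}, \tag{3.1}$$
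$$\liminf_{L\to\infty}\varepsilon^{-1}\|\hat m_n^{\rm ML}-\hat m_n\|_2\ge C^{-1}e^{n(\Lambda-c/(\nu_0+D))}, \tag{3.2}$$
$$\limsup_{L\to\infty}\mathbb P\Big(\|\hat m_n^{\rm ML}-\hat m_n\|\le\varepsilon\,e^{n(\Lambda-c/\sqrt{\nu_0+D})}\Big)\le Ce^{-n/(\nu_0+D)}. \tag{3.3}$$

**Corollary 3.2 (Critical ensemble size).** In the same setting, let $a>0$ and
$$\nu_*=\frac D{\frac12+\sqrt{a^{-2}-\frac34}}.$$
There is $c'=c'(\theta,a,p)$ such that, for $D\ge c'^2$:

1. if $M_L-1\ge\nu_*+c'$, then $\sup_n\mathcal E_{n,p}<\infty$;
2. if $M_L-1\le\nu_*-c'$, the left side of (3.2) grows exponentially in $n$;
3. if $M_L-1\le\nu_*-c'\sqrt D$, the exponent in (3.3) is positive, so exponential growth occurs with probability tending to one.

*Proof.* As a function of $\nu_0/D$, the exponent $\Lambda$ has a single zero, which is simple and lies at $\nu_*/D$. Its limits at $0$ and $\infty$ are $+\infty$ and $\log a$. Hence $\Lambda$ has the sign of $\nu_*-\nu_0$, and $|\Lambda|\ge c_a\min\{1,|\nu_0-\nu_*|/D\}$ for some $c_a>0$. Apply Theorem 3.1. ∎

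The proof of the theorem first reduces the filter, at fixed $n$, to the matrices $T_k$. Lemmas 3.3–3.6 hold under Assumptions 1 and 2 for both choices of $t_j$.

Write $X=O(x)$ if $\|X\|_p\le C_{n,p}\,x$ for every $p$, uniformly in $L$, the level and the particle. Put
$$\varepsilon_\ell=\varepsilon\,2^{-b(L-\ell)},\qquad \tau_\ell=\sigma_\ell h_\ell^s .$$
Assumption 2 gives $\sigma_\ell M_\ell^{-1/2}\lesssim\varepsilon_\ell$.

Let $\zeta$ denote a quantity $\varepsilon h_L^\kappa$, where $\kappa>0$ may depend on $n$ and may decrease from line to line. Write $X\approx X'$ if $X-X'=O(\zeta)$. A sum of $L+1$ terms that are $O(\zeta)$ is again $O(\zeta)$.

Call a vector or gain $X$ *small* if $\Delta_\ell X=O(\varepsilon_\ell+\zeta)$ for all $\ell\le L$. Since $h_\ell^s\varepsilon_\ell\le\varepsilon h_L^{\min(s,b)}$, a small $X$ satisfies
$$\mathcal P_kX=O(\varepsilon_k+\zeta),\qquad H\mathcal P_kX\approx0\qquad(k\le L). \tag{3.4}$$

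The following Hilbert-space inequalities [6, Appendix A] will be applied conditionally on the data. For $M\ge2$ independent samples and $p\ge2$,
$$\begin{aligned}\|E_M[X]-\mathbb EX\|_p&\le cM^{-1/2}\|X\|_p,\\ \|\operatorname{Cov}_M[X,X']-\operatorname{Cov}[X,X']\|_p&\le cM^{-1/2}\|X\|_{2p}\|X'\|_{2p}.\end{aligned} \tag{3.5}$$

**Lemma 3.3 (Mean-field particles).** One has $\Delta_\ell K_n=O(\tau_\ell)$. Both $\bar v_n$ and $\hat{\bar v}_n$ have unconditional law $N(0,\Sigma)$. Both $\bar v_n^k-\mathcal P_k\bar v_n$ and $\hat{\bar v}_n^k-\mathcal P_k\hat{\bar v}_n$ are $O(\tau_k)$.

*Proof.* The gain is $\operatorname{Cov}[u_n,y_n-Hm_n]S_n^{-1}$, and $y_n-Hm_n$ is a fixed linear combination of $y_1,\dots,y_n$. The first claim follows from
$$\operatorname{Cov}[\Delta_\ell u_n,y_i]=A^{n-i}\Sigma\Delta_\ell H^*=O(\sigma_\ell^2h_\ell^s).$$
Averaging the forecast or filtering law over the data gives the law of $u_n$, which proves the second claim.

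The difference $\phi=\bar v^k-\mathcal P_k\bar v$ starts at zero. The forecast multiplies it by $A$, and the update gives
$$\hat\phi=(I-\mathcal P_kK_nH)\phi+\mathcal P_kK_nH(I-\mathcal P_k)\bar v_n .$$
The last term is $O(\tau_k)$, so the third claim follows by induction. ∎

**Lemma 3.4 (Distance between ensembles).** For every $n$, the differences $K_n^{\rm ML}-K_n$, $g_n^k:=v_n^k-\bar v_n^k$ and $\hat g_n^k:=\hat v_n^k-\hat{\bar v}_n^k$ are small. For fixed $j$ and $\ell=L-j$,
$$\Delta_\ell K_n^{\rm ML}\approx t_j\operatorname{Cov}_{M_\ell}[\Delta_\ell v_n^\ell,H\bar v_n]\,S_n^{-1}. \tag{3.6}$$

*Proof.* Use induction on $n$, starting from $\hat g_0^k=0$. If the claim holds before time $n$, then the earlier gains are $O(1)$ and $g_n^k=A\hat g_{n-1}^k$ is small.

For a pair on level $\ell$, write
$$w=\Delta_\ell v^\ell,\qquad r=\mathcal P_{\ell-1}v^\ell-v^{\ell-1}.$$
Up to time $n$ one has $w=O(\sigma_\ell)$, by Lemma 3.3 and smallness. Hence $Hw=O(\tau_\ell)$. The vector $r$ starts at zero, is multiplied by $A$ in the forecast, and is updated by $\hat r=r-\mathcal P_{\ell-1}K^{\rm ML}H(r+w)$. Thus $r=O(\tau_\ell)$ at forecast time $n$. By bilinearity,
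$$\begin{aligned}R_n^\ell&=\operatorname{Cov}_{M_\ell}[w+r,Hv_n^\ell]+\operatorname{Cov}_{M_\ell}[v_n^{\ell-1},H(w+r)]\\&=\operatorname{Cov}_{M_\ell}[w,Hv_n^\ell]+O(\tau_\ell).\end{aligned} \tag{3.7}$$

Define $\bar R_n^\ell$ like $R_n^\ell$, using mean-field particles and exact covariances given the data. The same calculation gives $(I-\Delta_\ell)\bar R_n^\ell=O(\tau_\ell)$. Also, (3.4), (3.5) and $\bar v_n^\ell-\bar v_n^{\ell-1}=O(\sigma_\ell)$ give $R_n^\ell-\bar R_n^\ell=O(\varepsilon_\ell+\zeta)$. Therefore
$$(I-\Delta_\ell)(R_n^\ell-\bar R_n^\ell)=O(\min\{\tau_\ell,\varepsilon_\ell\}+\zeta)\approx0 .$$
The last step bounds the minimum by a weighted geometric mean:
$$\min\{\tau_\ell,\varepsilon_\ell\}\lesssim\varepsilon\,h_L^{\,sb/(b+s+\beta/2)}.$$

By telescoping and Lemma 3.3, $\sum_\ell\bar R_n^\ell\approx\mathcal P_LC_nH^*$. It follows that $R_n^{\rm ML}-C_nH^*$ is small. By (3.4), $HR_n^{\rm ML}\approx H\mathcal P_LC_nH^*\approx HC_nH^*$. The positive part is 1-Lipschitz in the Frobenius norm, and both denominators are at least $\Gamma$. Hence
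$$\big((HR_n^{\rm ML})^++\Gamma\big)^{-1}\approx S_n^{-1}.$$
Since $(1-t_{L-\ell})\Delta_\ell K_n=O(\sigma_\ell/M_\ell)$, the gain difference is small. The identity
$$\hat g_n^k=g_n^k+\mathcal P_k(K_n^{\rm ML}-K_n)(y_n+\eta_n-H\bar v_n^k)-\mathcal P_kK_n^{\rm ML}Hg_n^k \tag{3.8}$$
and (3.4) complete the induction.

Now fix $j$ and let $\ell=L-j$. Levels below $\ell$ do not contribute to $\Delta_\ell R_n^{\rm ML}$. By (3.7), a level $k>\ell$ contributes $O(\tau_k)\approx0$. Finally, $w$ and $H(v_n^\ell-\bar v_n)$ are $O(\varepsilon)$, and $\varepsilon^2\approx0$. This proves (3.6). ∎

**Lemma 3.5 (The gain on the finest shells).** Fix $j$, and put $\ell=L-j$, $\nu=\nu_j$ and $t=t_j$. Then
$$\Delta_\ell K_n^{\rm ML}\approx F_n^\ell:=\frac t\nu\sum_{k=1}^nA^{n-k}\,\Xi_k^\top\,\Pi_{k,n}^\top Y_nS_n^{-1/2}. \tag{3.9}$$
Here $(Y,Z)$ has the law described in Section 2.3. The arrays $\Xi_k$ are independent of each other and of $(Y,Z)$. Each has $\nu$ independent rows, with law $N(0,\Delta_\ell\Sigma)$ for $k=1$ and $N(0,\Delta_\ell Q)$ for $k\ge2$.

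*Proof.* Choose a $\nu\times M_\ell$ matrix whose rows are orthonormal and orthogonal to the constant vector. For a family $(f_i)_{i\le M_\ell}$, let $[f]$ be this matrix times the array with rows $f_i$. Then $\operatorname{Cov}_{M_\ell}[f,f']=\nu^{-1}[f]^\top[f']$. The operation removes constants, and it maps independent copies of a centered Gaussian vector to independent copies.

Put $\Xi_1=[\Delta_\ell(Au_0+\xi_1)]$ and $\Xi_k=[\Delta_\ell\xi_k]$ for $k\ge2$. Construct $x_n'$ like $x_n$, but with the shell-$\ell$ components of $u_0$ and of every $\xi_k$ replaced by independent copies. Then $x_n'-x_n=O(\varepsilon)$. Define
$$Y_n=[S_n^{-1/2}Hx_n'],\qquad Z_n=[S_n^{-1/2}(Hx_n'-\eta_n)].$$
The asserted laws and independence follow from Assumption 1(1).

Let $W_n=[\Delta_\ell v_n^\ell]=O(\varepsilon)$. By (3.6),
$$\Delta_\ell K_n^{\rm ML}\approx \frac t\nu W_n^\top Y_nS_n^{-1/2}.$$
Inserting this into (2.2) gives $[\Delta_\ell\hat v_n^\ell]\approx T_nW_n$. Therefore $W_1=\Xi_1$ and $W_{n+1}\approx T_nW_nA^*+\Xi_{n+1}$. Iteration proves (3.9). ∎

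**Lemma 3.6 (Upper bound).** Suppose that $\delta\le1/c$ is admissible for every $(\nu_j,t_j)$. Suppose also that $\rho_{k,n}\le C\bar\rho^{\,n-k}$ for all $j$ and $k\le n$. Then
$$\mathcal E_{n,p}\le C\max\{1,\ a\bar\rho^{1/2}e^{c\delta}\}^n .$$
If $a=0$, then $\mathcal E_{n,p}\le C$ without these hypotheses.

*Proof.* Condition on $(Y,Z)$ in (3.9). For a fixed matrix $B$, Gaussian moment bounds give $\|\Xi_k^\top B\|_{2p}\le c\sigma_\ell\|B\|_{\rm HS}$. Apply Proposition 2.2(b), with $q\ge p$, to the $\nu$ columns of $Y_n^\top\Pi_{k,n}$. Since $\|A\Delta_\ell\|\to a$ and $\Delta_\ell K_n\approx0$,
$$\limsup_{L\to\infty}\varepsilon^{-1}\|\Delta_{L-j}(K_n^{\rm ML}-K_n)\|_{2p}\le C2^{-bj}B_n,\qquad B_n=\sum_{i=0}^{n-1}(a\bar\rho^{1/2}e^{c\delta})^i. \tag{3.10}$$
If $a=0$, only the term $k=n$ of (3.9) survives, and (3.10) holds with $B_n=1$.

The sums over $j$ below have terms bounded by $C_n(\varepsilon2^{-bj}+\zeta)$, by Lemma 3.4. After division by $\varepsilon$, their upper limits may therefore be bounded term by term.

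For a particle on level $\ell=L-j$, with $j$ fixed, (3.8) and (3.4) give
$$\hat g_n^k\approx\sum_{i=1}^n\sum_{\ell'\le k}A^{n-i}\Delta_{\ell'}(K_i^{\rm ML}-K_i)(y_i+\eta_i-H\bar v_i).$$
The last factor has moments bounded uniformly in $i$. By Hölder's inequality, (3.10) and $a<1$,
$$\limsup_{L\to\infty}\varepsilon^{-1}\|\hat g_n^k\|_p\le C2^{-bj}B_n. \tag{3.11}$$

Assume without loss of generality that $\varphi(0)=0$. Telescoping and (3.5) give
$$\begin{aligned}\|\hat\mu_n^{\rm ML}(\varphi)-\hat\mu_n(\varphi)\|_p\le{}&\sum_{\ell=0}^L\Big(\|\hat g_n^\ell\|_p+\|\hat g_n^{\ell-1}\|_p+cM_\ell^{-1/2}\|\hat{\bar v}_n^\ell-\hat{\bar v}_n^{\ell-1}\|_p\Big)\\&+\|\hat{\bar v}_n^L-\hat{\bar v}_n\|_p,\end{aligned}$$
where the $\ell$th summand refers to a pair on level $\ell$. For fixed $L-\ell$, Lemma 3.3 gives
$$\hat{\bar v}_n^\ell-\hat{\bar v}_n^{\ell-1}\approx\Delta_\ell\hat{\bar v}_n,\qquad \hat{\bar v}_n-\hat{\bar v}_n^L\approx(I-\mathcal P_L)\hat{\bar v}_n.$$
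The right sides have $L^p$ norms at most $C\sigma_\ell$ and $C\varepsilon$, uniformly in $n$. With (3.11), this yields $\mathcal E_{n,p}\le CB_n$. Increasing $c$ by one absorbs the geometric sum. ∎

*Proof of Theorem 3.1.* The case $a=0$ is contained in Lemma 3.6. Let $a>0$ and $\delta=4/(\nu_0+D)$, which is admissible for every $j$. Write $\rho(x)=1-x+x^2$.

By convexity, $\rho(D_k/\nu_j)\le\max\{1,\rho(D_k/\nu_0)\}$. Since $D_k\to D$, Lemma 3.6 applies with $\bar\rho=e^\delta\max\{1,\rho(\alpha)\}$. For $\nu_0+D$ large enough one has $ae^{c\delta}\le\theta e^{c\delta}\le1$, and (3.1) follows.

The lower bounds use two elementary facts. If $g\not\equiv0$ is a centered Gaussian vector, $f$ is deterministic and $0<\lambda<1$, then
$$\|f+g\|_2\ge\|g\|_2,\qquad \mathbb P(\|f+g\|\le\lambda\|g\|_2)\le\sqrt e\,\lambda. \tag{3.12}$$
For the second, normalize $\|g\|_2=1$. Diagonalizing the covariance gives $\mathbb Ee^{-z\|f+g\|^2}\le(1+2z)^{-1/2}$ for $z>0$. Apply Markov's inequality with $1+2z=\lambda^{-2}$.

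These facts are applied conditionally three times, with $j=0$.

1. Only the fine members of level $L$ occupy shell $L$. Hence
$$\Delta_L(\hat m_n^{\rm ML}-\hat m_n)=f+\Delta_LK_n^{\rm ML}E_{M_L}[\eta_n],$$
where $E_{M_L}[\eta_n]\sim N(0,\Gamma/M_L)$ is independent of $(f,K_n^{\rm ML})$. The Gaussian term has conditional $L^2$ norm at least $C^{-1}\|\Delta_LK_n^{\rm ML}\|_{\rm HS}$.
2. One has $\Delta_LK_n^{\rm ML}\approx F_n^L$. Given $(Y,Z)$, the operator $F_n^L$ is centered Gaussian. By Assumption 1(3), its term $k=1$ alone has conditional $L^2$ norm at least $C^{-1}\varepsilon\,(a-o(1))^{n-1}\|\Pi_{1,n}^\top Y_n\|_{\rm HS}$ as $L\to\infty$.
3. Given the noise before time $n$, the matrix $\Pi_{1,n}$ is fixed. The rows of $Y_n$ are then independent Gaussians with covariance at least $S_n^{-1/2}HQH^*S_n^{-1/2}$. The trace of this covariance is bounded below, by (2.1) and Assumption 1(4). Thus the fluctuating part of $\Pi_{1,n}^\top Y_n$ has conditional $L^2$ norm at least $C^{-1}|\Pi_{1,n}\mathbf e|$.

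Since $D_k\to D$, one has $\rho_{1,n}\ge C^{-1}(\rho(\alpha)e^{-\delta})^n$. The first inequality in (3.12) and Proposition 2.2(c) now give (3.2).

For (3.3), use the second inequality in (3.12), with $\lambda=e^{-\delta n}$, in each of the three steps. Then apply Proposition 2.2(d). Outside an event of probability at most $Ce^{-\delta n}+o(1)$,
$$\|\hat m_n^{\rm ML}-\hat m_n\|\ge C^{-1}\varepsilon\,e^{n(\Lambda-c\sqrt\delta)}.$$
Increasing $c$ absorbs the prefactor for large $n$. For the remaining $n$, increasing $C$ makes (3.3) trivial. ∎

*Remark.* The growth is also visible to scalar observables. The proof bounds the error in shell $L$. For $\varphi(u)=\|\Delta_Lu\|$, one has $\hat\mu_n^{\rm ML}(\varphi)\ge\|\Delta_L\hat m_n^{\rm ML}\|$, whereas $\|\hat\mu_n(\varphi)\|_2\le\sigma_L$.

The factor $(1-t\alpha)^2+t^2\alpha$ is minimized at $t=1/(1+\alpha)$, where it equals $1/(1+\alpha)$. This explains the damping chosen in (2.3), which leaves the order of the cost unchanged.

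**Theorem 3.7 (Damped MLEnKF).** Suppose Assumptions 1 and 2 hold, and let $p\ge2$. There is $c=c(\theta,p)$, independent of $m$, $H$ and $\Gamma$, such that the damped MLEnKF satisfies $\sup_n\mathcal E_{n,p}<\infty$ whenever $M_L\ge c$.

*Proof.* The value $\delta=5/\nu_0$ is admissible for every $j$. The inequality $\rho_k\le1$ is equivalent to $t_j(1+D_k/\nu_j)\le2$, which holds for all $j$ as soon as $D_k\le2D$. The finitely many earlier factors are bounded uniformly in $j$. Lemma 3.6 therefore applies with $\bar\rho=1$, and $ae^{c\delta}\le\theta e^{c\delta}\le1$ for $\nu_0$ large enough. ∎

The value of the uniform bound may still depend on the observing system.

## 4. A concrete example

On the torus $\mathbb T^d$, consider the damped transport equation
$$du=-(V\cdot\nabla u+\mu u)\,dt+B\,dW,\qquad B=(I-\nabla^2)^{-(d+\beta)/4},$$
with constant velocity $V$, damping $\mu>0$ and a cylindrical Wiener process $W$. Take $\mathcal H=L^2(\mathbb T^d)$, observe at intervals $\tau$, and let $\mathcal P_\ell$ retain the Fourier modes $|k|\le2^\ell$.

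Then $A$ is $e^{-\mu\tau}$ times a translation, and $\Sigma=B^2/(2\mu)$. Parts 1–3 of Assumption 1 hold with $a=\theta=e^{-\mu\tau}$. Exact simulation of the modes has $\gamma=1$, so [6] prescribes a bounded $M_L$ whenever $\beta<d$.

Let $H$ measure averages over $m$ disjoint boxes. Part 4 then holds for any $s<1/2$, and $HQH^*$ is invertible. By (2.1),
$$D\ge\operatorname{tr}\big(HQH^*(HQH^*+\Gamma)^{-1}\big)\longrightarrow m\qquad\text{as }\Gamma\to0 .$$
Thus, for every fixed $M_L$, sufficiently many accurate sensors make the error constant of the standard MLEnKF grow exponentially. For $a=0.9$, the critical size is approximately $0.84D$. As $D$ grows with $M_L$ fixed, the amplification per cycle is asymptotic to $aD/(M_L-1)$.

For the stochastic heat equation, which is the example in [6], one has $a=0$. Under Assumptions 1 and 2, every $M_L\ge2$ then gives a time-uniform error constant. The instability is invisible in that example because the dynamics erase the finest scales between observations.

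## 5. Conclusion

For the linear spatial models considered here, stability of the signal does not ensure a time-uniform MLEnKF error constant. When small scales persist between observations and $D$ is large, the finest ensemble must exceed an explicit fraction of $D$. This fraction tends to one as $a\to1$. Damping the gain shell by shell removes the dependence of the required size on $D$.

All statements take $\varepsilon\to0$ before $n\to\infty$, and nothing is claimed about the opposite order. Nonlinear models are also left open, since their innovations need not have the independence used below.

## Appendix A. Products of ensemble transforms

This appendix proves Proposition 2.2. Normalize the transforms by writing
$$\tilde T_k=\rho_k^{-1/2}T_k=\rho_k^{-1/2}I-\lambda_kZ_kY_k^\top,\qquad \lambda_k=\frac t{\nu\sqrt{\rho_k}}.$$
Put $\chi_k=\rho_k^{-1/2}-\lambda_kD_k$ and $\psi_k=\nu\lambda_k^2D_k$. Then
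$$\chi_k^2+\psi_k=1,\qquad \nu\lambda_k^2\le\delta,\qquad \psi_k\le\nu\delta. \tag{A.1}$$
Let $\tilde\Pi_n=\tilde T_n\cdots\tilde T_1$. Other starting times are treated identically. Let $\Phi=\sum_{i=1}^\nu\mathbf e_i\otimes\mathbf e_i$, which has norm $\sqrt\nu$.

**Step 1: expansion into loops.** Consider $\mathbb E[\tilde\Pi_n^{\otimes2q}]$. Call its $2q$ tensor factors *strands*, and call a pair (time, strand) a *site*. At each site choose one of the two terms of $\tilde T_k$.

A site where $-\lambda_kZ_kY_k^\top$ is chosen has two legs. Its $Z$-leg carries the outgoing row index, its $Y$-leg carries the incoming row index, and the two share a column index.

Wick's formula [15] expresses the expectation as a sum over pairings of legs. Paired legs have equal row indices. A pairing divides the sites with legs into loops, and summing the column indices gives one trace for each loop. By Lemma 2.1(i), only pairings with the following property contribute:

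> (∗) Each $Z$-leg is paired with a $Z$-leg of the same time, or with a $Y$-leg of the same or an earlier time.

A one-site loop contributes $-\lambda_kD_kI$. Together with the identity term, it gives $\chi_kI$.

A two-site loop with pairs $ZZ$ and $YY$ contributes $\psi_k\Omega_{\mathfrak p}$. Here $\mathfrak p$ is its pair of strands, and $\Omega_{\mathfrak p}$ is the orthogonal projection onto $\Phi$ in those strands.

Call every other loop a *defect*. Fix a family of disjoint defects, and suppose that it leaves $r$ strands free at time $k$. Summing the choices at these sites gives
$$X_k=\sum_\pi\chi_k^{r-2|\pi|}\psi_k^{|\pi|}\,\Omega_\pi,\qquad \Omega_\pi=\prod_{\mathfrak p\in\pi}\Omega_{\mathfrak p},$$
where $\pi$ runs over the partial matchings of the free strands.

**Step 2: the bound $\|X_k\|\le1+c\delta$.** Projections for disjoint pairs commute. For distinct overlapping pairs, $\|\Omega_{\mathfrak p}\Omega_{\mathfrak p'}\|=1/\nu$. Put $J_\pi=\Omega_\pi\prod_{\mathfrak p\notin\pi}(I-\Omega_{\mathfrak p})$, in any fixed order.

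For every matching $\pi$, including the empty one,
$$\Big\|\Omega_\pi-\sum_{\pi'\supseteq\pi}J_{\pi'}^*J_{\pi'}\Big\|\le\frac c\nu .$$
Indeed, the difference vanishes for commuting projections whose overlapping products are zero. Each of the boundedly many reorderings and deletions needed to reach that case costs at most $c/\nu$.

Using $\chi_k^2+\psi_k=1$, it follows that $X_k-\chi_k^rI$ is within $c\psi_k/\nu$ of
$$\sum_\pi\big(\chi_k^{r-2|\pi|}-\chi_k^r\big)J_\pi^*J_\pi .$$
The coefficients have modulus at most $1-|\chi_k|^r\le r\psi_k$. Also, $\|\sum J_\pi^*J_\pi\|\le1+c/\nu$. Hence
$$\|X_k\|\le|\chi_k|^r+(1-|\chi_k|^r)(1+c/\nu)+c\psi_k/\nu\le1+c'\delta,$$
where $c'$ depends only on $q$.

**Step 3: the weight of a defect.** A loop has equally many $ZZ$ and $YY$ pairs. For a defect with $N$ sites and $j$ pairs of each of these kinds, define
$$w=\nu^j\,|\text{trace of the loop}|\prod_{\text{sites}}\lambda_k .$$
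The term belonging to a family $\mathcal L$ of defects has operator norm at most
$$\prod_k\|X_k\|\prod_{\mathcal L}w. \tag{A.2}$$

To see this, construct its operator in time order. At time $k$:

- Move the incoming strand of every defect site into an auxiliary tensor factor.
- Apply $X_k$ to the free strands.
- For a $Z$-leg paired with a $Y$-leg, move the auxiliary factor of that $Y$-leg into the outgoing strand. By (∗), this factor already exists.
- For a $ZZ$ pair, insert $\Phi$ into the two outgoing strands.

At the end, contract the remaining auxiliary factors with $\Phi$, according to the $YY$ pairs. Moving factors is an isometry, and every insertion or contraction has norm $\sqrt\nu$. This proves (A.2).

Let the *length* $\mathrm{len}$ of a loop be the sum of the absolute time differences of its pairs. Write $\mathsf y_k=G_k^{1/2}\tilde{\mathsf y}_k$, with $\operatorname{Cov}[\tilde{\mathsf y}_k]\le I$. The trace of a loop then contains one factor $G_k^{1/2}$ per site and one cross-covariance per pair. By Lemma 2.1(ii), a cross-covariance between times $k$ and $k'$ has norm at most $\theta^{|k-k'|}$.

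Estimate two of the factors $G_k^{1/2}$ in Hilbert–Schmidt norm and the rest in operator norm. By (A.1), for the times $k,k'$ of the two chosen sites,
$$w\le\theta^{\rm len}\,\nu^{j-N/2}\sqrt{\psi_k\psi_{k'}}\ \delta^{N/2-1}.$$
For a defect with $N=2$ one has $j=0$. For $N=3$ one has $j\le1$. In general $j\le N/2$. Thus, in every case,
$$w\le\theta^{\rm len}\,\delta^{\max\{1,\,N/2-1\}}.$$

A loop through a given site is specified by choosing successively its other $N-1$ sites and the legs at which they are entered. With $\Theta=4q\sum_{i\in\mathbb Z}\theta^{|i|/2}$, this gives
$$\sum_{\text{defects through a site}}\theta^{-\mathrm{len}/2}\,w\le\sum_{N\ge2}\Theta^{N-1}\delta^{\max\{1,N/2-1\}}\le c\delta, \tag{A.3}$$
provided $\delta\le1/(4\Theta^2)$. Dropping the disjointness constraint in the sum of (A.2) yields
$$\|\mathbb E[\tilde\Pi_n^{\otimes2q}]\|\le(1+c\delta)^n\prod_{\text{defects}}(1+w)\le e^{c''\delta n},$$
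with $c''=c''(\theta,q)$.

**Step 4: proof of (a) and (b).** The law of $\tilde\Pi_n$ is invariant under orthogonal conjugation. Hence $\mathbf e$ may be taken independent and uniform on the sphere. Then
$$\mathbb E|\tilde\Pi_n\mathbf e|^{2q}=\big\langle\Phi^{\otimes q},\ \mathbb E[\tilde\Pi_n^{\otimes2q}]\,\mathbb E[\mathbf e^{\otimes2q}]\big\rangle .$$
One has $\|\Phi^{\otimes q}\|=\nu^{q/2}$ and $\|\mathbb E[\mathbf e^{\otimes2q}]\|^2=\mathbb E\langle\mathbf e,\mathbf e_1\rangle^{2q}\le(2q-1)!!\,\nu^{-q}$. This proves (a).

For (b), replace the last factor by $-\lambda_nZ_nY_n^\top$, where now $\lambda_n=\nu^{-1}(\alpha_n+\alpha_n^2)^{-1/2}$. Its coefficients $\chi_n=-\lambda_nD_n$ and $\psi_n=\nu\lambda_n^2D_n$ still satisfy $\chi_n^2+\psi_n=1$. Thus $\|X_n\|\le c$ and $\sqrt\nu\,\lambda_n\|G_n^{1/2}\|_{\rm HS}\le1$.

A defect has at most $2q$ sites at time $n$. A defect meeting that time therefore has $w\le\theta^{\rm len}\delta^{(N-2-2q)_+/2}$, and these weights sum to at most $c$. The preceding argument gives
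$$\|Z_nY_n^\top\Pi_{k,n}\mathbf e\|_{2q}\le c\,\nu(\alpha_n+\alpha_n^2)^{1/2}\rho_{k,n}^{1/2}e^{c\delta(n-k)}.$$

Condition on everything except the observation perturbations at time $n$. For a vector $f$ fixed by this conditioning, the conditional mean of $|Z_nf|^2$ is at least $g\nu|f|^2$, where $g=\inf_n\lambda_{\min}(S_n^{-1/2}\Gamma S_n^{-1/2})>0$. Take $f=Y_n^\top\Pi_{k,n}\mathbf e$. Jensen's inequality and $\nu(\alpha_n+\alpha_n^2)\le m(1+m)$ prove (b).

**Step 5: proof of (c).** Take $q=1$, and put $\Phi_0=\Phi/\sqrt\nu$ and
$$P_n=\mathbb E|\tilde\Pi_n\mathbf e|^2=\langle\Phi_0,\mathbb E[\tilde\Pi_n^{\otimes2}]\Phi_0\rangle,\qquad P_0=1.$$
Every term of the expansion commutes with $U\otimes U$ for orthogonal $U$. The invariant vectors are the multiples of $\Phi_0$, so $\Phi_0$ is an eigenvector of every term. At a time with no defect site, $X_k\Phi_0=\Phi_0$.

Split each family of defects at the last cut, before time $n$, that no defect crosses. The cut before time $1$ is allowed. This gives
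$$P_n=\sum_{i=1}^n\kappa_{n,i}P_{n-i},$$
where $\kappa_{n,i}$ sums the families on the last $i$ times that cross every interior cut.

By (A.2) and (A.3), $|\kappa_{n,1}-1|\le c\delta$. For $i\ge2$, the families are nonempty and have total length at least $i-1$. Hence
$$|\kappa_{n,i}|\le\theta^{(i-1)/2}e^{c\delta i}(e^{c\delta i}-1).$$
Suppose inductively that $P_k\ge\theta^{1/4}P_{k-1}>0$ for $k<n$. For sufficiently small $\delta$,
$$\frac{P_n}{P_{n-1}}\ge1-c\delta-\sum_{i\ge2}\theta^{(i-1)/4}\,c\delta i\,e^{2c\delta i}\ge1-c'\delta\ge\theta^{1/4},$$
with $c'=c'(\theta)$. This closes the induction and proves (c).

**Step 6: proof of (d).** The Carbery–Wright inequality [4] states that a nonzero polynomial $P$ of degree at most four in standard Gaussian variables satisfies
$$\mathbb P(|P|\le\lambda\|P\|_2)\le c_0\lambda^{1/4}\qquad(\lambda>0),$$
with $c_0$ absolute. Together with Markov's inequality for the upper tail, it implies, with an absolute constant $c_1$,
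$$\operatorname{Var}\log|P|\le c_1,\qquad \mathbb Ee^{z(\log|P|-\mathbb E\log|P|)}\le e^{c_1z^2}\quad(|z|\le1/8). \tag{A.4}$$

Let $U_k$ be a standard Gaussian vector whose coordinates form an orthonormal basis of the linear functionals of $(Y_k,Z_k)$. Then $f=|\tilde\Pi_n\mathbf e|^2$ is a nonzero polynomial in $U=(U_1,\dots,U_n)$, of degree at most four in each block.

By Lemma 2.1(ii), $\vartheta I\le\operatorname{Cov}[U]\le\vartheta^{-1}I$. Hence, in law, $U=\sqrt\vartheta\,U'+U''$, where $U'$ is standard Gaussian and $U''$ is an independent Gaussian vector with covariance at most $\vartheta^{-1}I$.

Fix $U''=u$, and write $F=\log f(\sqrt\vartheta\,U'+u)$ and $g(u)=\mathbb EF$. Let $\mathbb E_k$ integrate over $U_k'$ only. The $k$th martingale difference of $F$ is
$$\mathbb E[F-\mathbb E_kF\mid U_1',\dots,U_k'].$$
Jensen's inequality and (A.4), applied in each block, therefore give $\mathbb Ee^{z(F-g(u))}\le e^{c_1z^2n}$.

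Differentiating the Gaussian density gives
$$\nabla_kg=\vartheta^{-1/2}\,\mathbb E[U_k'(F-\mathbb E_kF)].$$
By (A.4), $|\nabla_kg|\le c$. Thus $g$ is $c\sqrt n$-Lipschitz. Gaussian concentration for $g(U'')$ now yields
$$\mathbb Ee^{z(\log f-\mathbb E\log f)}\le e^{cz^2n}\qquad(|z|\le1/8).$$
In particular, $\mathbb Ef^z\,\mathbb Ef^{-z}\le e^{2cz^2n}$.

Take $z=\sqrt\delta$. Parts (a) and (c) give $\mathbb Ef^2\le ce^{c\delta n}$ and $\mathbb Ef\ge e^{-c\delta n}$. By Hölder's inequality,
$$(\mathbb Ef)^{2-z}\le\mathbb Ef^z\,(\mathbb Ef^2)^{1-z}.$$
After enlarging $c$, it follows that $\mathbb Ef^z\ge c^{-1}e^{-c\delta n}$, and then that $\mathbb Ef^{-z}\le ce^{c\delta n}$. Markov's inequality gives
$$\mathbb P\big(f\le e^{-(c+1)\sqrt\delta\,n}\big)\le ce^{-\delta n},$$
which proves (d). ∎
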